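\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}

\title{Verification and the Price of Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents act in sequence. Each sees an inconclusive private signal and a positive
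cost, and may then pay for an imperfect public test. A successful test proves
state one. We ask what an uninformed sponsor must spend on bounties to obtain
that proof without an excessive wait. Let $H$ be the state-one distribution
function of an agent's cost divided by the likelihood ratio of her signal. Some
bounty rule makes both the expected payment and the expected wait finite in state
one if and only if $\ln(1/H)$ is integrable at zero. Some fixed bounty does so if
and only if $1/H$ is integrable at zero. With binary signals, costs uniform on
$[0,1]$ meet the first condition and fail the second. So does a common cost with
Gaussian signals. When the first condition fails, we find the first-order growth
of the least expected sum of delay and payment as the horizon lengthens, for
symmetric binary signals and a common or continuously distributed cost. With a
common cost the sponsor approaches this minimum by keeping the bounty too small
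for the unfavorable type at pessimistic beliefs.
\end{abstract}

\noindent\textit{Keywords:} Social learning, Costly verification, Bounties, Hard
evidence, Speed of learning

\noindent\textit{JEL classification:} D83; D82; C73

\section{Introduction}

Suppose that a regulator suspects a fault in a widely used machine and offers a
bounty to anyone who documents it. The owners decide, one after another, whether
to take their machines apart. Some look and find nothing. The others do not think
it worth looking. Both kinds of news can discourage the next owner. The regulator
can keep the search alive by raising the bounty, but she then pays the largest
sums on the histories where the public has been most badly misled. If the fault
is real, can she bring it to light reasonably soon at a finite expected expense?

We study this question in the model of \citet{CL}. Each agent sees a private
signal before deciding whether to run a test that can prove state one. Her
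successors see whether she tested, the outcome, and her action. Cheredina and
Lukyanov take the bounty as given and calculate the risk of a wrong cascade. In
separate extensions they let the payment depend on the public belief and let
costs be private. We combine these extensions and let the sponsor choose the
payment. Throughout, the test is imperfect, costs are positive, no signal is
conclusive, and the sponsor knows only the public history.

Consider an even prior, a signal that is correct with probability $3/4$, and a
test that finds an existing fault half of the time. Let costs be uniform on
$[0,1]$. A bounty of two then uncovers the fault with probability one. Yet the
expected wait is infinite, and no fixed bounty makes it finite. Now add to the
bounty of two the square root of the public odds against the fault. If the fault
exists, the expected wait falls below fourteen agents and the expected payment
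is at most four (Example~\ref{ex:uniform}).

When is such a rule available? Call an agent's cost divided by the likelihood
ratio of her signal her \emph{effective cost}, and let $H$ be its distribution
function in state one. Theorem~\ref{thm:main} shows that the expected wait and
the expected payment can both be finite exactly when
\begin{equation}\label{eq:log}
 \int_0^1\ln\frac1{H(y)}\,dy<\infty .
\end{equation}
The same condition decides whether any bounty rule can make the expected number
of wrong actions and the expected total cost of testing both finite. For a fixed
bounty to give a finite expected wait, $1/H$ itself must be integrable
(Theorem~\ref{thm:fixed}). These results need no regularity of the signal or cost
distributions. Theorem~\ref{thm:tails} goes on to determine, within a regular
class, which tails of the waiting time a finite expected payment can buy.

If \eqref{eq:log} fails, the least expected sum of delay and payment grows
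without bound with the sponsor's horizon $n$. Theorem~\ref{thm:price} gives its
leading term for symmetric binary signals and a common or continuously
distributed cost. In the example above, replace the uniform cost by the common
cost $7/10$ used by Cheredina and Lukyanov. The least loss is then asymptotic to
$0.7\ln n/\ln18$, while every fixed bounty loses at least a constant times
$\sqrt n$. The number $18$ arises because willingness to test reveals a signal.
If only the favorable type tests, a failure multiplies the public odds by $3/2$.
In state zero it is accompanied on average by three abstentions, each of which
divides the odds by three at no cost.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out
the model. Section~\ref{sec:who} relates the bounty to the rate of testing and
the movement of beliefs. Section~\ref{sec:wait} determines what a finite expected
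payment can achieve, and Section~\ref{sec:price} measures the loss when it is not
enough. Section~\ref{sec:hidden} considers unobserved attempts. The longer proofs
are in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

\citet{CL} add verification to the cascade model of \citet{Banerjee} and
\citet{BHW}. With a common cost, a fixed bounty and an imperfect test, they show
that proof may never arrive (Corollary~5.10). With private costs they show that
attempts are finite if costs are bounded away from zero (Corollary~6.5), and can
be infinite if costs have an atom there (Remark~6.6). Their conclusion points out
that choosing a bounty would require an account of the cost of evidence. The
boundary we find lies between their two cases for costs.

\citet{MFP} and \citet{Ali} connect eventual learning to the availability of
arbitrarily cheap information, as \citet{SS} connect it to arbitrarily strong
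signals. Proposition~\ref{prop:certain} is a result of this kind. Our main
question concerns time and is closer to \citet{HMT} and \citet{RV}. When agents
see only actions, Rosenberg and Vieille tie a finite expected number of mistakes
to integrability of the reciprocal of the distribution function of private
beliefs near its endpoint. Gaussian signals fail their condition.
Theorem~\ref{thm:fixed} is its counterpart for a fixed bounty, and its proof
adapts their comparison of the belief path with a differential equation. A rising
bounty replaces the reciprocal by its logarithm.

Several papers study interventions. \citet{PRSS} find the best rate of learning
when occasional agents follow their own signals. \citet{SST} study the behavior a
planner would prescribe and the transfers that implement it. \citet{BHJ} let a
planner control disclosure and offer transfers tied to actions. Under a thin-tail
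condition on signals, they show that a finite budget cannot make the expected
number of mistakes finite. Our agents have a test, and our budget counts only the
bounty actually paid, so neither result implies the other. The need to raise a
reward as failures accumulate is familiar from \citet{BH}, and \citet{HKL} study
prizes and disclosure in contests for a discovery.

We use three ideas from outside economics. The first bound in
Lemma~\ref{lem:ville} is the inequality of \citet{Ville}. Choosing experiments by
their information per unit of cost, as in Section~\ref{sec:price}, goes back to
\citet{Chernoff} and \citet{Verdu}. Finally, for a continuous distribution, a
condition equivalent to \eqref{eq:log} governs convergence of the sum of
successive record lows \citep{Bose}. This suggests a reading of our criterion,
although no proof below depends on it.

\section{Model}\label{sec:model}

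The state $\theta\in\{0,1\}$ has prior odds $O_1\in(0,\infty)$ in favor of state
one. A subscript on $\Prb$ or $\E$ indicates conditioning on the state. Agent
$t=1,2,\ldots$ privately observes a signal and a cost. Given the state, signals
are independent and identically distributed. None is conclusive, so we identify a
signal with its likelihood ratio $\lambda_t\in(0,\infty)$ in favor of state one.
By \emph{binary signals} we mean the symmetric case of \citet{CL}, with precision
$q\in(1/2,1)$ and $\lambda_t\in\{\Lambda,1/\Lambda\}$, where $\Lambda=q/(1-q)$.
Costs $C_t\in(0,\infty)$ have distribution function $F$. They are independent of
each other, the state, the signals and the test draws.

The agent may pay $C_t$ to test ($i_t=1$) or abstain ($i_t=0$). In state one each
test independently succeeds with probability $p\in(0,1)$. In state zero every
test fails. Put $L=-\ln(1-p)$. The agent then chooses action zero or one and
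earns one if it matches the state. Her successors observe her \emph{record},
which consists of her testing decision, its outcome and her action. Ties go to
abstention and to action one. Let $T\leq\infty$ be the date of the first success.
After $T$ everyone takes action one without testing.

Let $\cF_t$ denote the public history before date $t$. A \emph{bounty rule}
assigns to each such history a payment $R_t\geq0$, made to agent $t$ if she
produces the proof. Set $R_T=0$ if $T=\infty$. The rule is \emph{affordable} if
$\E_1R_T<\infty$.

Agents are Bayesian and maximize their own payoffs. By Proposition~4.1 of
\citet{CL}, an agent with private belief $x$ tests exactly when
\begin{equation}\label{eq:gain}
 C_t<D_p(x)+pxR_t,\qquad D_p(x)=\min\bigl\{px,\ \max\{1-(2-p)x,0\}\bigr\}.
\end{equation}
We use only that $0\leq D_p(x)\leq px$, with $D_p(x)=px$ for $x\leq1/2$.

At a history without proof, let $O_t$ be the public odds, so that the private
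odds are $\lambda_tO_t$. Let $\alpha_t$ and $\beta_t$ be the probabilities that
agent $t$ tests in states zero and one. Bayes' rule gives
\begin{equation}\label{eq:update}
 O_{t+1}=O_t\,\E_0\bigl[\lambda_t(1-p)^{i_t}\mid\cF_{t+1}\bigr],\qquad
 \E_0[O_{t+1}\mid\cF_t]=(1-p\beta_t)O_t .
\end{equation}
Thus the odds are a positive supermartingale in state zero. A history without
proof is $O_t/O_1$ times as likely in state one as in state zero. For every
nonnegative function $Z_t$ of that history,
\begin{equation}\label{eq:change}
 O_1\E_1\bigl[Z_t\one\{T\geq t\}\bigr]=\E_0[Z_tO_t].
\end{equation}
Write $y_t=pO_t(1+R_t)$. Taking $Z_t=1$ and $Z_t=p\beta_t(1+R_t)$ and summing
gives
\begin{equation}\label{eq:accounts}
 O_1\E_1\min\{T,n\}=\E_0\sum_{t\leq n}O_t,\qquad
 O_1\E_1\bigl[(1+R_T)\one\{T\leq n\}\bigr]=\E_0\sum_{t\leq n}\beta_ty_t .
\end{equation}
The delay and the payment in state one can therefore both be calculated from
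histories in state zero.

\section{Who investigates an unlikely claim?}\label{sec:who}

Define the distribution of the effective cost and its quantiles by
\[
 H(y)=\Prb_1(C_t/\lambda_t<y),\qquad Q(u)=\sup\{y>0:H(y)\leq u\}\quad(0<u<1).
\]
Since $H(y)\to0$ as $y\downarrow0$, we have $0<Q(u)<\infty$. Also $H(y)\leq u$
for $y<Q(u)$, and $H(2Q(u))>u$. Fix $m$ with $\Prb(C_t<m)\geq1/2$. Call an agent
a \emph{skeptic} if $\lambda_tO_t<1$. Let $\xi_t$ be the state-one probability,
given the history, that agent $t$ is not a skeptic.

\begin{lemma}\label{lem:supply}
At every history without proof the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\beta_t\leq H(y_t)$ and $\xi_t\leq2H(mO_t)$.
\item If $R_t\geq2m/p$, then $\beta_t\geq H(y_t/2)/2$ and $\beta_t\geq\xi_t/2$.
\item $\int_0^\infty(\beta_t-H(y))^+dy\leq\E_0[C_ti_t\mid\cF_t]\leq\beta_ty_t$.
\end{enumerate}
In particular, every affordable rule has $\E_0\sum_tC_ti_t<\infty$.
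\end{lemma}

\begin{proof}
The private belief satisfies $x\leq\lambda_tO_t$. An agent who tests has
$C_t<px(1+R_t)$, so her effective cost is below $y_t$. An agent with $C_t<m$ who
is not a skeptic has effective cost below $mO_t$. This proves (i).

Let $R_t\geq2m/p$. An agent with $x\geq1/2$ tests whenever $C_t<m$. A skeptic has
$x\geq\lambda_tO_t/2$ and tests whenever $C_t<\lambda_ty_t/2$. Given any signal,
the probability of a test is therefore at least half the probability that
$C_t<\lambda_ty_t/2$. Both claims in (ii) follow.

For (iii), note that
$\E_0[C_ti_t\mid\cF_t]=\E_1[(C_t/\lambda_t)i_t\mid\cF_t]$. This is at most
$\beta_ty_t$. It also equals the integral over $y$ of
$\Prb_1(i_t=1,\ C_t/\lambda_t\geq y\mid\cF_t)$, and the integrand is at least
$(\beta_t-H(y))^+$. The last assertion follows from \eqref{eq:accounts}.
\end{proof}

A large promise at low odds need not be expensive, because in state one the
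public seldom reaches those odds.

\begin{lemma}\label{lem:ville}
Under any rule, the state-one probability that $O_t\leq o$ at some date $t\leq T$
is at most $o/O_1$. Consequently
\begin{equation}\label{eq:occupation}
 \E_0\sum_tp\beta_tO_t\one\{O_t\leq o\}\leq\min\{o,O_1\},
\end{equation}
and $\E_1[g(O_T)\one\{T<\infty\}]\leq\int_0^1g(O_1u)\,du$ for every nonincreasing
$g\geq0$. If $\beta_t\geq b(O_t)$ for a positive nondecreasing function $b$, then
for all $o>0$
\begin{equation}\label{eq:wait}
 \E_1T\leq\int_0^1\frac{du}{p\,b(O_1u)},\qquad
 \Prb_1(T>t)\leq\frac{o}{O_1}+e^{-p\,b(o)t}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:change} to the event that $t$ is the first date with $O_t\leq o$,
and sum over $t$. This gives the first claim. By \eqref{eq:change} again, the
left side of \eqref{eq:occupation} is $O_1\Prb_1(T<\infty,\ O_T\leq o)$. The
bound for $g$ follows by integrating over its level sets, which are intervals
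with left endpoint zero. Next,
\[
 \E_1T=\sum_t\Prb_1(T\geq t)
 \leq\sum_t\E_1\Bigl[\one\{T\geq t\}\frac{p\beta_t}{p\,b(O_t)}\Bigr]
 =\E_1\Bigl[\frac{\one\{T<\infty\}}{p\,b(O_T)}\Bigr],
\]
and we take $g=1/(pb)$. Finally, while the odds exceed $o$, each agent produces
proof with probability at least $p\,b(o)$.
\end{proof}

For the converse results we need a limit on how fast the odds can fall.

\begin{lemma}\label{lem:step}
At every history without proof, $(1-\xi_t)\alpha_t\leq\beta_t$. Every feasible
record without success gives
$O_{t+1}\geq(1-\beta_t-\xi_t)(1-p)^{i_t}O_t$.
\end{lemma}

\begin{proof}
We may assume $\xi_t<1$. All means of $\lambda_t$ in this proof are taken in
state zero. Since $1-\xi_t=\Prb_1(\lambda_t<1/O_t)\leq1/O_t$, an agent who is not
a skeptic has $\lambda_t\geq1-\xi_t$. Among skeptics the probability of testing
is nondecreasing in $\lambda_t$. The mean of $\lambda_t$ among skeptics who test
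is therefore at least its mean among all skeptics. That mean is the ratio of the
state-one and state-zero probabilities of being a skeptic, so it is at least
$1-\xi_t$.

All skeptics who test and fail take action zero and leave the same record. Hence
the mean of $\lambda_t$ is at least $1-\xi_t$ given either failed record. This
proves the first claim, since $\beta_t=\E_0[\lambda_ti_t\mid\cF_t]$. The same
bound holds given an abstention followed by action one, a record that no skeptic
leaves. The remaining record has state-one probability at least
$1-\beta_t-\xi_t$, and its likelihood ratio is at least as large. Now apply
\eqref{eq:update}.
\end{proof}

The next lemma divides the fall in log odds into two parts. Agents with effective
cost below $y$ can account for an amount of order $tH(y)$ by date $t$. The rest
must be bought from more expensive agents.

\begin{lemma}\label{lem:core}
Suppose that $\E_0\sum_tC_ti_t<\infty$ and that $\sum_tO_t<\infty$ almost surely
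in state zero. Put $K=6+4L$. On almost every state-zero history there are a
number $A$ and an integrable function $N:(0,\infty)\to[0,\infty]$ such that
\begin{equation}\label{eq:core}
 \ln(1/O_t)\leq A+KN(y)+KtH(y)\qquad\text{for all }t\geq1,\ y>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_t=\max\{\beta_t,H(mO_t)\}$ and $N(y)=\sum_t(v_t-H(y))^+$. By
Lemma~\ref{lem:supply}(iii),
\[
 \int_0^\infty N(y)\,dy\leq\sum_t\bigl(\E_0[C_ti_t\mid\cF_t]+mO_t\bigr)<\infty
\]
almost surely. It follows that $v_t\to0$, since otherwise $N$ would be infinite
on an interval next to zero. Eventually $v_t\leq1/6$. Lemmas~\ref{lem:supply}(i)
and~\ref{lem:step} then give $\alpha_t\leq2v_t$ and
$\ln(O_t/O_{t+1})\leq6v_t+Li_t$.

Because $\E_0[e^{i_t}\mid\cF_t]\leq e^{2\alpha_t}$, the process
$\exp\sum_{s<t}(i_s-2\alpha_s)$ is a nonnegative supermartingale and is almost
surely bounded. Thus $\ln(1/O_t)\leq A+K\sum_{s<t}v_s$ for all $t$ and some
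finite $A$. Finally $\sum_{s<t}v_s\leq N(y)+tH(y)$.
\end{proof}

\section{Waiting for proof}\label{sec:wait}

Table~\ref{tab} applies the results of this section to five specifications. With
binary signals $q\Prb(C_t<\Lambda y)\leq H(y)\leq F(\Lambda y)$, so each
condition on $H$ is equivalent to the same condition on $F$. With a common cost
and Gaussian signals, $\ln(1/H(y))$ is of order $\ln^2(1/y)$ near zero.

\begin{table}[htbp]
\centering\small
\caption{What a sponsor can achieve in state one}\label{tab}
\begin{tabular}{@{}llccc@{}}\toprule
 &&\multicolumn{2}{c}{Affordable rule}&Fixed bounty\\
\cmidrule(lr){3-4}\cmidrule(l){5-5}
Signals&Costs&Certain proof&Finite mean wait&Finite mean wait\\\midrule
Binary&Common&No&No&No\\
Binary&$F(c)=e^{-1/c}$&Yes&No&No\\
Binary&Uniform on $[0,1]$&Yes&Yes&No\\
Gaussian&Common&Yes&Yes&No\\
Binary&$F(c)=\sqrt c$ on $[0,1]$&Yes&Yes&Yes\\\bottomrule
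\end{tabular}
\end{table}

\subsection{A rising bounty}

Divide the odds into bands. Band $0$ is $O>1/e$, and band $j\geq1$ is
$e^{-j-1}<O\leq e^{-j}$. Given targets $1/2\geq u_0\geq u_1\geq\cdots>0$, the
\emph{band rule} pays
\begin{equation}\label{eq:band}
 R_t=\frac{2m+4e^{j+1}Q(u_j)}{p}\qquad\text{when $O_t$ is in band $j$.}
\end{equation}

\begin{lemma}\label{lem:band}
Under the band rule, $\beta_t\geq u_j/2$ in band $j$. The rule is affordable if
$\sum_jQ(u_j)<\infty$.
\end{lemma}

\begin{proof}
In band $j$ we have $y_t\geq4Q(u_j)$, so Lemma~\ref{lem:supply}(ii) gives the
first claim. By Lemma~\ref{lem:ville}, the bounty of band $j\geq1$ is paid with
state-one probability at most $e^{-j}/O_1$. Multiply by \eqref{eq:band} and sum.
\end{proof}

\begin{proposition}\label{prop:certain}
Some affordable rule has $\Prb_1(T<\infty)=1$ if and only if $H(y)>0$ for every
$y>0$.
\end{proposition}

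\begin{proof}
If $H$ is positive, then $Q(u)\to0$ as $u\downarrow0$. Choose targets with
$\sum_jQ(u_j)<\infty$. In \eqref{eq:wait}, let $t\to\infty$ and then $o\to0$.

Suppose instead that $H(y_0)=0$ for some $y_0>0$ and that such a rule exists.
Lemma~\ref{lem:supply}(iii) gives $\E_0\sum_t\beta_t<\infty$. By
\eqref{eq:change} we have $\E_0O_t\to0$, so the supermartingale $O_t$ tends to
zero almost surely. Eventually $\xi_t=0$ and $\alpha_t\leq\beta_t$. By the
conditional Borel--Cantelli lemma only finitely many agents test. From some date
on, Lemma~\ref{lem:step} then gives $O_{t+1}\geq(1-\beta_t)O_t$. The odds have a
positive limit, a contradiction.
\end{proof}

\subsection{When a finite budget is enough}

A sponsor who is willing to wait can rely on very cheap investigators. A finite
mean wait limits how selective she can be. The odds must fall to about $1/t$ by
date $t$. Among the first $1/H(y)$ agents only about one has an effective cost
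below $y$. Nearly all of the first $\ln(1/H(y))$ units of log odds must therefore
be bought from agents whose effective cost exceeds $y$. Adding over $y$ gives the
integral in \eqref{eq:log}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\int_0^1\ln(1/H(y))\,dy<\infty$.
\item Some affordable rule has $\E_1T<\infty$.
\item Under some rule, the number of wrong actions and the total cost
$\sum_tC_ti_t$ have finite expectations in both states.
\end{enumerate}
When these hold, one rule that depends only on the current public belief achieves
both (ii) and (iii).
\end{theorem}

\begin{proof}
Assume (i) and use the band rule with $u_j=e^{-j/2}/2$. If $Q(u_j)>y$, then
$H(y)\leq u_j$ and hence $j\leq2\ln(1/H(y))$. Therefore
\[
 \sum_jQ(u_j)=\int_0^{Q(1/2)}\#\{j:Q(u_j)>y\}\,dy
 \leq\int_0^{Q(1/2)}\Bigl(1+2\ln\frac1{H(y)}\Bigr)dy<\infty .
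\]
The rule is affordable. Since $\sum_je^{-j}/u_j<\infty$, \eqref{eq:wait} gives
$\E_1T<\infty$. This proves (ii).

Under the same rule there are at most $T$ wrong actions in state one. In state
zero a wrong action requires $\lambda_tO_t\geq1$. This event has probability at
most $O_t\xi_t\leq2O_t\beta_t$. By \eqref{eq:occupation}, the expected number of
wrong actions is at most $2O_1/p$. Expected testing costs are finite in state
zero by Lemma~\ref{lem:supply}. In state one they are at most $\E_1[1+R_T]$,
because every investigator has $C_t<p(1+R_t)$. This proves (iii).

We next check that each of (ii) and (iii) implies the hypotheses of
Lemma~\ref{lem:core}. For (ii), use Lemma~\ref{lem:supply} and
\eqref{eq:accounts}. Under (iii) the actions converge to the state, so the full
public history reveals it. By martingale convergence $O_t\to0$ almost surely in
state zero, and then $\xi_t\to0$. In state one a skeptic takes the wrong action
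with probability at least $1-p$. By \eqref{eq:change} this gives
$\E_0\sum_tO_t(1-\xi_t)<\infty$. Hence $\sum_tO_t<\infty$ almost surely.

Fix a history on which $\sum_tO_t<\infty$ and \eqref{eq:core} holds. Take $y$
with $N(y)<\infty$. For every $t\leq1/H(y)$ we have $O_t\geq e^{-A-K-KN(y)}$.
Summability forces $H(y)>0$, and there are at least $1/(2H(y))$ such dates. Thus
\[
 \ln\frac1{H(y)}\leq\ln\Bigl(2\sum_tO_t\Bigr)+A+K+KN(y).
\]
The right side is integrable on $(0,1)$, which proves (i).
\end{proof}

The condition involves neither the prior nor the quality of the test. Signals and
costs enter only through their ratio. Part (iii) places no restriction on the
payment. When the integral diverges, the obstacle is the real cost of
investigation, and it would remain if transfers were free.

\subsection{A fixed bounty}

With a fixed bounty, the effective cost at which agents are willing to test falls
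in proportion to the odds. This makes the search far more selective than the
budget requires.

\begin{theorem}\label{thm:fixed}
If $\int_0^1dy/H(y)<\infty$, every fixed bounty $V\geq2m/p$ gives $\E_1T<\infty$.
If the integral diverges, every rule with a bounded payment gives $\E_1T=\infty$.
\end{theorem}

\begin{proof}
For $V\geq2m/p$, Lemma~\ref{lem:supply}(ii) gives $\beta_t\geq H(mO_t)/2$. The
first claim follows from \eqref{eq:wait}.

Suppose that a bounded rule has $\E_1T<\infty$. Then $H$ is positive by
Proposition~\ref{prop:certain}, and $\E_0\sum_tO_t<\infty$. Choose $M\geq m$ with
$p(1+R_t)\leq M$ at all histories, and let $h_t=H(MO_t)$. When $h_t\leq1/6$,
Lemmas~\ref{lem:supply}(i) and~\ref{lem:step} give
\[
 \alpha_t\leq2h_t,\qquad O_{t+1}\geq(1-p)O_t/2,\qquad
 O_t-O_{t+1}\leq O_t(3h_t+i_t).
\]
At these dates, with the integral understood to be negative if the odds rise,
\[
 \int_{O_{t+1}}^{O_t}\frac{dy}{H(2My/(1-p))}\leq3O_t+\frac{O_ti_t}{h_t}.
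\]
The right side has conditional expectation at most $5O_t$ in state zero. Its sum
over these dates is therefore almost surely finite. Since $O_t\to0$, they include
all sufficiently late dates. Adding the left sides shows that $1/H$ is integrable
at zero.
\end{proof}

\begin{example}\label{ex:uniform}
Take $O_1=1$, $q=3/4$, $p=1/2$, and costs uniform on $[0,1]$. Then $H(y)=7y/3$
for $y\leq1/3$, and we can take $m=1/2$. By \eqref{eq:wait}, the fixed bounty
$V=2$ produces proof almost surely in state one. By Theorem~\ref{thm:fixed}, no
bounded rule gives a finite mean wait. Now pay $R_t=2+O_t^{-1/2}$.
Lemma~\ref{lem:supply}(ii) gives $\beta_t\geq H(\sqrt{O_t}/4)/2$, and
Lemma~\ref{lem:ville} gives
\[
 \E_1T\leq\int_0^1\frac{48\,du}{7\sqrt u}=\frac{96}{7},\qquad
 \E_1R_T\leq\int_0^1(2+u^{-1/2})\,du=4 .
\]
\end{example}

\subsection{How quickly can proof arrive?}

The same lemmas determine how unlikely a long wait can be made.

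\begin{theorem}\label{thm:tails}
Let $\varphi:[1,\infty)\to(0,\infty)$ be continuous and strictly increasing, with
$\sum_te^{-\varphi(t)}<\infty$. Suppose that $\varphi(t)/t^\delta$ is eventually
nonincreasing for some $\delta\in(0,1)$. For large integers $j$ put
$t_j=\varphi^{-1}(j)$. Some affordable rule has $\Prb_1(T>t)=O(e^{-\varphi(t)})$
if and only if the series $\sum_jQ(j/t_j)$, taken over large $j$, converges.
\end{theorem}

\begin{proof}
Let $w_j=j/t_j$. For large $j$ this sequence decreases to zero, and
$w_{kj}\leq k^{1-1/\delta}w_j$ for every integer $k\geq1$. The factor
$k^{1-1/\delta}$ can be made arbitrarily small. Grouping terms in blocks of $k$
shows that convergence of $\sum_jQ(aw_j)$ does not depend on the constant $a>0$.

If the series converges, use the band rule with $u_j=2w_j/p$ for large $j$ and
$u_j=1/2$ otherwise. It is affordable. For $t_j\leq t<t_{j+1}$, take $o=e^{-j}$
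in \eqref{eq:wait}. This gives $\Prb_1(T>t)\leq(1+1/O_1)e^{-j}$, and
$j>\varphi(t)-1$.

Conversely, take an affordable rule with the stated tail. It has $\E_1T<\infty$,
so Lemma~\ref{lem:core} applies. Put $s_j=\lceil t_j\rceil+1\leq3t_j$. By
\eqref{eq:change}, $\E_0O_{s_j}$ is at most a constant times $e^{-j}$. Hence
$\sum_je^{j/2}O_{s_j}$ is almost surely finite. Together with \eqref{eq:core},
this gives a history and a number $A'\geq0$ such that
\[
 j/2\leq A'+KN(y)+3Kt_jH(y)
\]
for all large $j$ and all $y>0$. If $y<Q(w_j/(12K))$, the last term is at most
$j/4$, so $j\leq4A'+4KN(y)$. For each $y$ the number of such $j$ is therefore at
most $4A'+4KN(y)$. Integrating over $0<y<Q(1/2)$ shows that
$\sum_jQ(w_j/(12K))$ converges.
\end{proof}

In Example~\ref{ex:uniform}, a tail of order $\exp(-t^\delta)$ with
$\delta\in(0,1)$ is affordable exactly when $\delta<1/2$. In general, the
condition for $\varphi(t)=\sqrt t$ is $\sum_jQ(1/j)<\infty$, which is equivalent
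to integrability of $1/H$ at zero. Thus an affordable rule can achieve the tail
$\exp(-\sqrt t)$ in exactly those environments where a fixed bounty can achieve
a finite mean.

\section{The price of proof}\label{sec:price}

Return to binary signals. Suppose that in state one the sponsor loses one unit
per period until proof arrives, up to a horizon $n$. Her least expected loss,
over all bounty rules, is
\[
 J_n=\inf\ \E_1\bigl[\min\{T,n\}+R_T\one\{T\leq n\}\bigr].
\]
If \eqref{eq:log} holds, $J_n$ is bounded by Theorem~\ref{thm:main}. We now
determine its growth in the other cases, for a common or continuously distributed
cost.

At odds below $1/\Lambda$ both types take action zero unless they find proof. The
public learns only whether a test took place and failed. In state zero the
expected fall in log odds is then
\begin{equation}\label{eq:info}
 \cI(\alpha,\beta)=\alpha\ln\frac{\alpha}{(1-p)\beta}
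 +(1-\alpha)\ln\frac{1-\alpha}{1-\beta},
\end{equation}
where terms with zero weight are omitted. Suppose that the bounty induces the
favorable type to test at costs below $c$. As the odds tend to zero, the cutoff
of the unfavorable type tends to $c/\Lambda^2$ and $y_t$ tends to $c/\Lambda$.
The testing probabilities at these cutoffs are
\begin{align*}
 \alpha(c)&=(1-q)\Prb(C_t<c)+q\Prb(C_t<c/\Lambda^2),\\
 \beta(c)&=q\Prb(C_t<c)+(1-q)\Prb(C_t<c/\Lambda^2).
\end{align*}
Let $\underline c$ be the lowest point in the support of $F$. In view of
\eqref{eq:accounts}, the lowest price of a unit of log odds is
\begin{equation}\label{eq:rho}
 \rho=\inf_{c>\underline c}\ \frac{c\,\beta(c)}{\Lambda\,\cI(\alpha(c),\beta(c))}.
\end{equation}

\begin{theorem}\label{thm:price}
Let signals be binary, and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\underline c>0$ and $F$ is continuous or a point mass, then $\rho>0$
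and $J_n\sim\rho\ln n/O_1$. With a common cost,
\[
 \rho=\frac{\underline c}{L+(\Lambda-1)\ln\Lambda}.
\]
\item If $\underline c=0$, $F$ is continuous, and
$\int_0^1\ln(1/F(c))\,dc=\infty$, then $J_n\sim\Psi(n)/(O_1\Gamma)$, where
\[
 \Psi(n)=\int_0^1\ln\min\Bigl\{n,\frac1{F(c)}\Bigr\}\,dc,\qquad
 \Gamma=L+\Lambda-1-\ln\Lambda .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. In both explicit formulas, $L$ is what the
public learns from the failure of a test. The remaining terms measure what it
learns, per test, from seeing who is willing to try. For $F(c)=e^{-1/c}$,
part (ii) gives $J_n\sim\ln\ln n/(O_1\Gamma)$.

Consider a common cost. The sponsor approaches the minimum by offering, at
pessimistic beliefs, just over what the favorable type needs. She withdraws the
offer once the odds reach $1/n$. A bounty that also attracted the unfavorable
type would conceal the signal and raise the price of a unit of log odds to at
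least $\Lambda\underline c/L$. If $(1-p)\Lambda>1$, an attempt that fails raises
the public odds. In this pessimistic range the sponsor then cuts the bounty after
each failure and raises it after each abstention.

\begin{remark}
With a common cost, a fixed bounty $V$ loses at least a constant times $\sqrt n$,
even if $V$ is chosen for the horizon. Beliefs stop moving at odds below both
$1/\Lambda$ and $\underline c/(\Lambda p(1+V))$. One record multiplies the odds
by at least $(1-p)/\Lambda$. The odds therefore stay above a constant times
$1/(1+V)$, and by \eqref{eq:accounts} the delay is at least a constant times
$n/(1+V)$. The loss is also at least $\min\{V,n\}$ on every history.
\end{remark}

\section{An extension to unobserved attempts}\label{sec:hidden}

So far every attempt has been public. Suppose instead that the agents and the
sponsor see only past actions and any proof. Let $J_n^h$ be the least loss in
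this environment. At odds below $1/\Lambda$, a period without proof now
multiplies the odds by $1-p\beta_t$.

\begin{proposition}\label{prop:hidden}
Let signals be binary. With a common cost $\underline c$,
\[
 J_n^h\sim\frac{\underline c\,\ln n}{O_1}
 \min\Bigl\{\frac{1-q}{-\ln(1-pq)},\ \frac{\Lambda}{L}\Bigr\}.
\]
Under the hypotheses of Theorem~\ref{thm:price}(ii),
$J_n^h\sim\Psi(n)/(O_1p\Lambda)$. In that case, with $\nu=(1-p)\Lambda$,
\[
 \lim_{n\to\infty}\frac{J_n^h}{J_n}=1+\frac{\nu-1-\ln\nu}{p\Lambda}.
\]
\end{proposition}

At $q=3/4$ and $p=1/2$ with a common cost, hiding attempts raises the leading
term of the loss by about $54$ percent. In the second case the leading term rises
unless $(1-p)\Lambda=1$. This is the family in which \citet{CL} obtain their
closed forms. There a failed attempt by the favorable type leaves the odds
unchanged, so little is lost by failing to observe a rare attempt.

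\section{Conclusion}

An investigator does not know the state when she pays for a test. The bounty she
expects in state one must therefore also cover the tests that are run in state
zero. A sponsor who wants proof of a fault soon must in effect pay for the public
to become confident, equally soon, when there is no fault. Whether this has a
finite price depends on how often an agent arrives whose cost is small relative
to her suspicion. A fixed bounty needs such agents to be plentiful. A rising
bounty needs only condition \eqref{eq:log}.

Our sponsor has no private information and pays only for proof. When
\eqref{eq:log} holds, we have constructed rules with finite expected delay and
payment but have not found the best one. The growth rates in
Sections~\ref{sec:price} and~\ref{sec:hidden} are first-order results for binary
signals.

\appendix
\section{Proofs for a long horizon}\label{app}

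\subsection{Preliminary bounds}

Let $z_t=\ln(1/O_t)$, $\Delta_t=z_{t+1}-z_t$, and
$I_t=\E_0[\Delta_t\mid\cF_t]$. By \eqref{eq:update},
$|\Delta_t|\leq B=L+\ln\Lambda$, and Jensen's inequality gives
$I_t\geq p\beta_t\geq0$. For a given rule put
\[
 S_n=\E_0\sum_{t\leq n}(O_t+\beta_ty_t).
\]
By \eqref{eq:accounts}, $S_n/O_1$ differs from the loss by at most one. It
suffices to find the growth of the infimum of $S_n$. Below, $\eta$ and
$\varepsilon<1/\Lambda$ are small positive numbers. The letter $M$ denotes a
constant that may change between lines. It may depend on the primitives and on
$\eta$ and $\varepsilon$. It never depends on $n$, and in the lower bounds it
does not depend on the rule.

Call date $t$ \emph{pessimistic} if $O_t\leq\varepsilon$. By \eqref{eq:gain}, the
two types then test at costs below $c_t$ and $r_tc_t$, where
\[
 c_t=\frac{\Lambda y_t}{1+\Lambda O_t},\qquad
 r_t=\frac{1+\Lambda O_t}{\Lambda(\Lambda+O_t)}\in[\Lambda^{-2},\Lambda^{-1}].
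\]
A nonnegative bounty can implement any cutoff $c_t\geq\Lambda O_t$. At
pessimistic dates
\begin{equation}\label{eq:pess}
 \frac{c_t}{\Lambda}\leq y_t\leq(1+\Lambda\varepsilon)\frac{c_t}{\Lambda},\qquad
 \alpha_t\leq\beta_t\leq\Lambda\alpha_t,\qquad I_t=\cI(\alpha_t,\beta_t).
\end{equation}
If $0<\beta_t<1$, put $s=\beta_t/\alpha_t$. Applying $1-1/x\leq\ln x\leq x-1$ to
the second term of \eqref{eq:info} gives
\begin{equation}\label{eq:sandwich}
 \alpha_t(L+s-1-\ln s)\leq I_t\leq
 \alpha_t\Bigl(L+\frac{s-1}{1-\beta_t}-\ln s\Bigr).
\end{equation}
The function $L+s-1-\ln s$ increases on $[1,\Lambda]$ to the value $\Gamma$.
Since $1-\alpha_t\leq\Lambda(1-\beta_t)$, the second term of \eqref{eq:info} lies
between zero and $\Lambda\beta_t$. At every pessimistic date, therefore,
\begin{equation}\label{eq:abs}
 I_t\leq\E_0[\,|\Delta_t|\mid\cF_t]\leq(B+\Lambda)\beta_t .
\end{equation}

The other dates supply only a bounded amount of information. Let
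$X=O_{t+1}/O_t\in[e^{-B},e^B]$. On this interval there is $a\geq1$ with
$-\ln X\leq1-X+a(1-\sqrt X)^2$. Since $\E_0[1-X\mid\cF_t]\geq0$, we obtain
$I_t\leq2a\,\E_0[1-\sqrt X\mid\cF_t]$. Multiplying by $\sqrt{O_t}$ and summing
gives $\E_0\sum_t\sqrt{O_t}\,I_t\leq2a\sqrt{O_1}$. Hence
$\E_0\sum_tI_t\one\{O_t>\varepsilon\}\leq M$.

Now let $k\leq n$. Since $\E_0O_t$ is nonincreasing, $\E_0O_k\leq S_n/k$. By
Jensen's inequality, $\E_0\sum_{t<k}I_t=\E_0z_k-z_1\geq\ln(O_1k/S_n)$. Thus every
rule satisfies
\begin{equation}\label{eq:need}
 \E_0\sum_{t<k}I_t\one\{O_t\leq\varepsilon\}\geq\ln k-\ln S_n-M .
\end{equation}

\subsection{The lower bounds in Theorem~\ref{thm:price}}

\emph{Costs bounded away from zero.} By \eqref{eq:abs}, whose derivation also
covers $r_t=\Lambda^{-2}$, we have
$\rho\geq\underline c/(\Lambda(B+\Lambda))>0$. Let $\rho(c,r)$ be the ratio in
\eqref{eq:rho} when the unfavorable type's cutoff is $rc$. Let $\rho_\varepsilon$
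be its infimum over $c>\underline c$ and the values of $r$ at pessimistic odds.
These values tend uniformly to $\Lambda^{-2}$ as $\varepsilon\to0$. We claim that
$\rho_\varepsilon\to\rho$.

With a common cost, suppose first that only the favorable type tests. Then
$(\alpha,\beta)=(1-q,q)$ and $\rho(c,r)=c/(L+(\Lambda-1)\ln\Lambda)$. If both
types test, then $c>\Lambda\underline c$ and $\rho(c,r)>\underline c/L$. So
$\rho_\varepsilon=\rho$, with the value stated in the theorem.

With continuous $F$, the unfavorable type never tests when
$c\leq\Lambda\underline c$, so there $\rho(c,r)$ does not depend on $r$. As
$c\to\infty$ the ratio tends to infinity uniformly in $r$, by \eqref{eq:abs}. On
the compact range in between it is jointly continuous. This proves the claim.

By \eqref{eq:pess}, $\beta_ty_t\geq\rho_\varepsilon I_t$ at pessimistic dates.
Taking $k=n$ in \eqref{eq:need} gives
$S_n\geq\rho_\varepsilon(\ln n-\ln S_n-M)$. Letting $n\to\infty$ and then
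$\varepsilon\to0$ shows that $\liminf S_n/\ln n\geq\rho$ along every sequence of
rules.

\smallskip\noindent\emph{Costs with support reaching zero.} Since
$\beta_t\leq F(c_t)$, \eqref{eq:sandwich} gives a number $c_\eta>0$ such that
$I_t\leq(\Gamma+\eta)\alpha_t$ when $c_t\leq c_\eta$. When $c_t>c_\eta$,
\eqref{eq:pess} and \eqref{eq:abs} give $I_t\leq M_\eta\beta_ty_t$, where
$M_\eta=\Lambda(B+\Lambda)/c_\eta$. At every pessimistic date,
\begin{equation}\label{eq:perTest}
 I_t\leq(\Gamma+\eta)\alpha_t+M_\eta\beta_ty_t .
\end{equation}
For $c>0$ take $k=\min\{n,\lceil1/F(c)\rceil\}$, so that $(k-1)F(c)\leq1$. From
\eqref{eq:need} and \eqref{eq:perTest},
\[
 \ln\min\Bigl\{n,\frac1{F(c)}\Bigr\}\leq
 (\Gamma+\eta)\,\E_0\sum_{t\leq n}(\alpha_t-F(c))^++M_\eta S_n+\ln S_n+M .
\]
The argument of Lemma~\ref{lem:supply}(iii), applied to $C_t$ in state zero,
gives
\[
 \int_0^\infty(\alpha_t-F(c))^+dc\leq\E_0[C_ti_t\mid\cF_t]\leq\beta_ty_t .
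\]
Integrate the previous inequality over $0<c<w$, where $w=\min\{1,\eta/M_\eta\}$.
Because $F(w)>0$, the omitted part of $\Psi(n)$ is bounded. We obtain
\[
 \Psi(n)\leq(\Gamma+2\eta)S_n+w\ln S_n+M .
\]
Since $\Psi(n)\to\infty$ and $\eta$ is arbitrary,
$\liminf S_n/\Psi(n)\geq1/\Gamma$ along every sequence of rules.

\subsection{Rules that approach the bounds}\label{app:upper}

Let $\sigma$ be the first date with $O_t\leq1/n$, and put
$\tau=\min\{\sigma,n+1\}$. For large $n$ we have $z_\tau\leq\ln n+B$. Fix
$V\geq2m/p$ with $H(p\varepsilon V/2)>0$. Before $\sigma$, the sponsor offers $V$
when $O_t>\varepsilon$ and implements a cutoff specified below when
$O_t\leq\varepsilon$. From $\sigma$ onward she offers nothing.

At dates before $\sigma$ with $O_t>\varepsilon$, Lemma~\ref{lem:supply}(ii)
bounds $\beta_t$ away from zero. Since $\E_0\sum_tp\beta_tO_t\leq O_1$, these
dates contribute at most $M$ to $S_n$. Dates from $\sigma$ onward contribute at
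most $1+O_1$, because the odds are a supermartingale and $y_t=pO_t$. It remains
to consider the pessimistic dates before $\tau$, which we call \emph{active}.

\smallskip\noindent\emph{Costs bounded away from zero.} Choose a constant cutoff
$c>\underline c$ with $\rho(c,\Lambda^{-2})<\rho+\eta$. With a common cost take
$c\leq\Lambda\underline c$. For small $\varepsilon$ this cutoff can be
implemented, and $\beta_ty_t\leq(\rho+2\eta)I_t$ at active dates. At these dates
$\beta_t$ is again bounded away from zero, so the terms $O_t$ contribute at most
$M$. Since $\E_0\sum_{t<\tau}I_t=\E_0z_\tau-z_1$, we get
$S_n\leq(\rho+2\eta)\ln n+M$. This completes part (i).

\smallskip\noindent\emph{Costs with support reaching zero.} By
\eqref{eq:occupation}, for every integer $j$,
\begin{equation}\label{eq:unit}
 \E_0\sum_t\beta_t\one\{j\leq z_t<j+1\}\leq e/p .
\end{equation}
For a bounded nonincreasing $g\geq0$ on the real line and a positive integer $D$,
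it follows that
\begin{equation}\label{eq:telescope}
 \E_0\sum_t\beta_t\bigl[g(z_t-D)-g(z_t+D)\bigr]
 \leq\frac ep\sum_j\bigl[g(j-D)-g(j+1+D)\bigr]\leq\frac ep(2D+1)\sup g .
\end{equation}

Put $z_*=\ln(1/\varepsilon)$ and $u(z)=z^2e^{-z}$. For $z\geq z_*$ define
\[
 \hat c(z)=\min\{c:F(c)\geq u(z)\},\qquad c(z)=\max\{\hat c(z),e^{-z/2}\}.
\]
Take $z_*\geq2$ large enough that $\hat c(z)\leq1$, $u(z)\leq e^{-(1-\eta)z}$,
and $e^{-z/2}\geq\Lambda e^{-z}$ for all $z\geq z_*$. Both $\hat c$ and $c$ are
nonincreasing, and we extend them as constants to the left of $z_*$. At active
dates the sponsor implements $c_t=c(z_t)$. Then $\beta_t\geq qu(z_t)$, so
$O_t\leq\beta_t/(qz_t^2)$. By \eqref{eq:unit}, the terms $O_t$ contribute at most
$M$.

To bound the payments, fix a small $\delta>0$ and call $z\geq z_*$ \emph{good} if
$F(c(z)/\Lambda)\leq\delta F(c(z))$. At an active date with good $z_t$ we have
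$\beta_t/\alpha_t\geq q/(1-q+q\delta)$, which tends to $\Lambda$ as $\delta\to0$.
Also $\beta_ty_t\leq(1+\Lambda\varepsilon)\alpha_tc(z_t)$ by \eqref{eq:pess}.
Choose $\delta$ and $\varepsilon$ small enough, given $\eta$, that
\eqref{eq:sandwich} yields
\begin{equation}\label{eq:good}
 \beta_ty_t\leq\frac{1+\eta}{\Gamma}\,c(z_t)I_t
\end{equation}
at all such dates.

The other active dates cost a bounded amount. Choose an integer $D\geq B$ with
$u(z+D)\leq\delta u(z)$ for all $z\geq2$. Suppose that $z$ is not good and that
$c(z)=\hat c(z)$. Then $F(\hat c(z)/\Lambda)>\delta u(z)\geq u(z+D)$, so
$\hat c(z+D)\leq\hat c(z)/\Lambda$. Every $z\geq z_*$ that is not good therefore
satisfies
\[
 c(z)\leq e^{-z/2}+\frac{\Lambda}{\Lambda-1}\bigl[\hat c(z)-\hat c(z+D)\bigr].
\]
Since $y_t\leq2c(z_t)$, \eqref{eq:unit} and \eqref{eq:telescope} show that these
dates contribute at most $M$.

It remains to sum \eqref{eq:good}. Let $G(z)=\int_{z_*}^zc(v)\,dv$. As
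$|\Delta_t|\leq D$,
\[
 G(z_{t+1})-G(z_t)\geq c(z_t)\Delta_t-|\Delta_t|\bigl[c(z_t-D)-c(z_t+D)\bigr].
\]
At every date before $\tau$ we have $\E_0[\,|\Delta_t|\mid\cF_t]\leq M\beta_t$.
This is \eqref{eq:abs} at active dates, and at the others $\beta_t$ is bounded
away from zero. Summing and using \eqref{eq:telescope} gives
\[
 \E_0\sum_{t<\tau}c(z_t)I_t\leq G(\ln n+B)+M .
\]
Finally, let $z\geq z_*$ and $0<v<\hat c(z)$. Then $v<1$ and
$F(v)<e^{-(1-\eta)z}$. Integrating over the level sets of $\hat c$ gives
\[
 G(\ln n+B)\leq M+\int_0^1\min\Bigl\{\ln n+B,\ \frac{\ln(1/F(v))}{1-\eta}\Bigr\}dv
 \leq\frac{\Psi(n)}{1-\eta}+M .
\]
Since every $I_t$ is nonnegative, we conclude that
$S_n\leq(1+\eta)\Psi(n)/((1-\eta)\Gamma)+M$. This completes part (ii). \qed

\subsection{Proof of Proposition~\ref{prop:hidden}}

Let $\cF_t$ now be the coarser public history.
Equations~\eqref{eq:update}--\eqref{eq:accounts} and Lemmas~\ref{lem:supply}
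and~\ref{lem:ville} do not use the observability of attempts. Neither do the
bound $|\Delta_t|\leq B$, the first two parts of \eqref{eq:pess}, or
\eqref{eq:need}. At pessimistic dates we now have
\[
 \Delta_t=I_t=-\ln(1-p\beta_t)\in[p\beta_t,L\beta_t],
\]
so \eqref{eq:abs} also holds.

Take a common cost. If only the favorable type tests, then $I_t=-\ln(1-pq)$ and
$\beta_ty_t>(1-q)\underline c$. If both types test, then $I_t=L$ and
$\beta_ty_t>\Lambda\underline c$. Each of these bounds is approached by a
constant cutoff when $\varepsilon$ is small, with $c$ just above $\underline c$
in the first case and just above $\Lambda^2\underline c$ in the second. The lower
bound from \eqref{eq:need} and the first construction in
Appendix~\ref{app:upper} now apply, with $\rho$ replaced by the smaller of the
two ratios.

Under the hypotheses of Theorem~\ref{thm:price}(ii), the constant $\Gamma$
entered the proof only through \eqref{eq:perTest} and \eqref{eq:good}. The first
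holds with $p\Lambda$ in place of $\Gamma$, because $\beta_t\leq\Lambda\alpha_t$
and $I_t/\beta_t\to p$ as $\beta_t\to0$. The second holds with $p\Lambda$ at
every active date, because
$\beta_ty_t\leq(1+\Lambda\varepsilon)c_tI_t/(p\Lambda)$. The formula for the
ratio follows from $\Gamma-p\Lambda=\nu-1-\ln\nu$. \qed

\end{document}
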